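# Optimal Single-Row Placement with Fixed Ordering and Macros: A Tight Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the placement of $n$ ordered cells with $m$ nets in a row that is interrupted by $k$ fixed macros. Without macros, the bounding box netlength can be minimized in near-linear time. With macros, we show that no algorithm runs in time $O(n+m+k+(nk)^{1-\varepsilon})$ for any $\varepsilon>0$, even for one two-pin net and two cell widths. This assumes the Strong Exponential Time Hypothesis, or only its weaker version for polynomial-size formulas. We match the exponent with an algorithm of running time $O((m+n(k+1))\log^2(n+m))$. If the row is periodic and the data are integers bounded polynomially in $n+m$, we obtain running time $(n+m)^{1+o(1)}$.

## 1. Introduction

In single-row placement with fixed ordering, the left-to-right order of the cells is prescribed and only their coordinates are to be chosen. We treat rows in which macros block some of the space. The problem is the following.

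A row is divided by $k$ macros into *segments* $S_0,\dots,S_k$, which are disjoint closed intervals numbered from left to right. The cells $C_1,\dots,C_n$ have widths $w_1,\dots,w_n>0$. A vector $x\in\mathbb R^n$ is a feasible placement if $x_i+w_i\le x_{i+1}$ for $i<n$ and each interval $[x_i,x_i+w_i]$ lies in a segment. Given $m$ weighted nets, we want a feasible placement of minimum bounding box netlength. We refer to this as the Blocked Single Row Problem (BSRP).

The case $k=0$ is the Ordered Single Row Problem (OSRP). Kahng, Tucker and Zelikovsky [8] solved it with their Clumping Algorithm. Brenner and Vygen [5] implemented this algorithm in time $O(m\log m\log\log m)$ for unit weights and $O(m\log^2m)$ for arbitrary weights. The OSRP is a form of isotonic regression, for which a priority queue gives a single logarithmic factor (see Rote [12]). The method of Kolmogorov, Pock and Rolínek [9] takes time $O(n\log\log n)$ if every cell has a bounded number of nets. So little can be gained for $k=0$, and we prove no lower bound for that case.

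As noted in [5], these algorithms are applied to each macro-free part of a row on its own, so a cell never passes a macro. One would like to optimize the whole row at comparable speed. Dynamic programming over the placement sites, as in Kahng, Markov and Reda [7], can accommodate macros, but it has $nW$ states for a row of $W$ sites. We know of no earlier lower bound for the problem.

We determine how far the near-linear bounds extend. Let $N=n+m$.

- The BSRP can be solved in time $O((m+n(k+1))\log^2N)$ (Section 3).
- Under the Strong Exponential Time Hypothesis (SETH) [6], or its weaker version for formulas, the term $nk$ cannot be lowered to $(nk)^{1-\varepsilon}$. This holds for every polynomial relation between $n$ and $k$, with one net and cell widths 2 and 3. For $k$ about $n$ or larger, one macro width and two segment lengths suffice. Even saving arbitrarily many logarithmic factors would yield a new circuit lower bound (Section 4).
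- With one macro width and *one* segment length, and polynomially bounded integer data, the BSRP can be solved in time $N\cdot2^{O(\sqrt{\log N\log\log N})}$ for any netlist and any number of cell widths (Section 5).

Section 6 extends the conditional lower bound to minimum total displacement, and to weighted instances with one segment length and two macro widths.

The closest earlier lower bound is that of Bille et al. [4] for the shortest substring containing a given subsequence (see also [10]). It starts from Orthogonal Vectors, and we borrow from it the idea that a good pair saves one block of space. Reductions from formulas and branching programs were developed for sequence alignment in [2] and [1]. Our gadgets have to differ from these, because the only test available in a row is whether a cell fits into a segment.

## 2. Notation

Pins of a cell lie within its horizontal extent. Each net is given by its weight, its outermost movable pins and its outermost fixed pins, if it has any. As explained in [5, 8], the netlength is then a constant plus
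$$f(x)=\sum_{i=1}^n f_i(x_i).$$
Here the $f_i:\mathbb R\to\mathbb R$ are convex and piecewise linear, with at most $2m$ breakpoints altogether. We call $f(x)$ the cost of $x$. Running times count arithmetic operations and comparisons.

We write $\vee$ and $\wedge$ for the componentwise maximum and minimum of vectors. Adding a number to a vector means adding it to every component. Convexity gives
$$f(x+\delta)+f(y-\delta)\le f(x)+f(y)\quad\text{if }0\le\delta_i\le\max\{0,y_i-x_i\}\text{ for all }i.\tag{1}$$

For $0\le s\le t\le n$ and an interval $S$, let $c(s,t,S)$ be the minimum cost of placing $C_{s+1},\dots,C_t$ in $S$. It is $0$ if $s=t$, and $\infty$ if these cells do not fit.

**Example:** Take the segments $[0,3]$, $[4,6]$, $[7,10]$, $[11,14]$ and two cells of width 3. Let one net join the left edge of $C_1$ to the right edge of $C_2$. The placement $(0,7)$ has netlength 10 and cannot be improved within its segments. The optimum is $(7,11)$, with netlength 7. The midpoint of these two placements is infeasible, so the problem is no longer convex.

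## 3. The Segment Algorithm

We first show that the numbers $c(s,t,S)$ can be obtained quickly.

**Lemma 3.1** *After $O(N\log^2N)$ preprocessing time, any value $c(s,t,S)$ can be computed in time $O(\log^2N)$.*

**Proof:** Let $\sigma_i=w_1+\dots+w_i$. Substitute $y_i=x_i-\sigma_{i-1}$ and $g_i(y)=f_i(y+\sigma_{i-1})$. For $S=[l,r]$ the constraints become $p\le y_{s+1}\le\dots\le y_t\le q$, where $p=l-\sigma_s$ and $q=r-\sigma_t$. For $p\le q$, denote the optimum by $c_{s,t}(p,q)$.

We use the standard recursion on right derivatives (cf. [9, 12]):
$$v_{s,s}=0,\qquad v_{s,t}=\min\{0,\ v_{s,t-1}+g_t'\}.$$
These are nondecreasing step functions, and
$$c_{s,t}(p,q)=\sum_{i=s+1}^t g_i(p)+\int_p^q v_{s,t}(y)\,dy.\tag{2}$$
Indeed, $c_{s,t}(p,q)$ is the minimum of $c_{s,t-1}(p,y)+g_t(y)$ over $y\in[p,q]$. By induction this function is convex, with derivative $v_{s,t-1}+g_t'$. Its minimum is therefore its value at $p$ plus the integral of $v_{s,t}$.

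For fixed $s$, store $v_{s,t}$ as its value at $-\infty$ and a balanced search tree of its jumps. Each subtree records the sum of its jump heights and the sum of the products of height and coordinate. An integral then takes time $O(\log N)$.

To pass from $t-1$ to $t$, we add $g_t'$ by inserting its jumps. We then truncate at 0 by deleting jumps from the right and lowering one remaining jump (or the value at $-\infty$). Each jump is inserted and deleted at most once, and path copying [13] keeps all versions accessible. A second tree, without truncation, represents the sum in (2). Hence a range with $N'$ cells and breakpoints is processed in time $O(N'\log N)$, after which (2) can be evaluated for any prefix of the range in time $O(\log N)$. Suffixes are symmetric.

Now bisect $\{0,\dots,n\}$ recursively. For each range with midpoint $\mu$, prepare all $c_{s,\mu}$ and $c_{\mu,t}$ with $s,t$ in that range. This takes time $O(N\log^2N)$. For every query there is such a range with $s\le\mu\le t$, and
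$$c_{s,t}(p,q)=\min_{p\le y\le q}\big(c_{s,\mu}(p,y)+c_{\mu,t}(y,q)\big).$$
The function of $y$ is convex, as it arises from a convex problem by partial minimization. By (2), its breakpoints are among those of the $g_i$. Binary search in their sorted list finds the minimum with $O(\log N)$ evaluations. □

For use in Section 5, the algorithm lets us restrict the segments available to each cell.

**SEGMENT ALGORITHM**

*Input:* An instance of the BSRP, and nondecreasing sequences $(\lambda_i)$, $(\rho_i)$ of segment indices with $\lambda_i\le\rho_i$.

*Output:* A cheapest feasible placement with each $C_i$ in one of $S_{\lambda_i},\dots,S_{\rho_i}$, if there is one.

① Keep only the segments available to some cell, and renumber them. Set $G_{-1}(0):=0$. Unassigned values $G_j(t)$ are $\infty$.

② **For** each segment $S_j$ from left to right, and each $t$ with $|\{i:\rho_i\le j\}|\le t\le|\{i:\lambda_i\le j\}|$:
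$$G_j(t):=\min_{s\le t}\big(G_{j-1}(s)+c(s,t,S_j)\big).$$

③ Trace the minimizers back from $t=n$ in the last segment. Place the cells of each segment with the Clumping Algorithm.

**Theorem 3.2** *The* SEGMENT ALGORITHM *is correct and can be implemented in time $O((m+Z)\log^2N)$, where $Z=\sum_i(\rho_i-\lambda_i+1)$. In particular, the* BSRP *can be solved in time $O((m+n(k+1))\log^2N)$.*

**Proof:** A placement obeys the restrictions if and only if, for every $j$, the number $t$ of cells in $S_0,\dots,S_j$ lies in the range used in ②. This gives correctness. There are at most $2Z$ such pairs $(j,t)$, and ③ takes time $O(N\log^2N+Z)$ by [5]. It remains to implement ②.

Fix $j$ and omit $S_j$ from the notation. For $s<s'\le t<t'$ with $c(s,t')<\infty$ we have
$$c(s,t)+c(s',t')\le c(s,t')+c(s',t).\tag{3}$$
To see this, let $x$ and $y$ attain $c(s,t')$ and $c(s',t)$. Place the cells $s+1,\dots,s'$ by $x$ and the cells $s'+1,\dots,t$ by $x\vee y$. This is feasible for $c(s,t)$. Place the cells $s'+1,\dots,t$ by $x\wedge y$ and the cells $t+1,\dots,t'$ by $x$. This is feasible for $c(s',t')$, and the total cost is unchanged.

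By induction, the set $J_j=\{t:G_j(t)<\infty\}$ is an interval. It consists of the permitted $t$ between $\min J_{j-1}$ and the largest $t$ with $c(\max J_{j-1},t)<\infty$. Consider the matrix
$$M[t,s]=G_{j-1}(s)+c(s,t)\qquad(t\in J_j,\ s\in J_{j-1}),$$
with $M[t,s]=\infty$ for $s>t$. The finite entries of a row form a nonempty interval whose ends are nondecreasing in $t$. All these interval ends can be found by binary search.

Replace each infinite entry by a symbolic large number times its distance from the finite interval of its row. We claim that for $s<s'$ and $t<t'$,
$$M[t,s]>M[t,s']\ \Longrightarrow\ M[t',s]>M[t',s'].$$
If $s$ lies left of the interval of row $t$, this holds because the distance of $s$ minus the distance of $s'$ cannot decrease when the ends move right. Otherwise both $s$ and $s'$ lie in that interval. In row $t'$, either $s$ lies left of the interval and is farther from it than $s'$, or both entries are finite and (3) applies.

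So $M$ is totally monotone. By [3], its row minima can be found by evaluating $O(|J_{j-1}|+|J_j|)$ entries. Lemma 3.1 gives the stated time. □

## 4. A lower bound on the running time

By a formula we mean a Boolean formula with binary AND and OR gates and literals at the leaves. We use the following assumption (cf. [2]).

**Formula-SETH.** There is no $\delta>0$ such that, for every constant $c$, satisfiability of formulas with $\nu$ variables and size $\nu^c$ can be decided in time $O(2^{(1-\delta)\nu})$.

SETH is the same assertion for CNF formulas of constant clause width, so it implies Formula-SETH.

We encode instances by binary strings. A letter $e\in\{0,1\}$ stands for a cell of width $2+e$ or for a segment of length $2+e$. Such a segment holds at most one such cell. An assignment of the cells of a string $A$ to the segments of a string $B$ is therefore a strictly increasing map $\phi$ with $A[i]\le B[\phi(i)]$ for all $i$. We call $\phi$ an *embedding*, and write $A\preceq B$ if one exists.

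The *greedy* embedding sends each 0 to the next position and each 1 to the next position holding a 1. By induction it exists whenever $A\preceq B$, and it is pointwise minimal.

Our first gadget turns the question whether $A\preceq B$ into one of two exactly known positions. For $1\le|A|=\alpha\le\beta=|B|$, put
$$A^*=A\,0^\beta\,1,\qquad B^*=B\,1^\alpha\,0^{\beta-\alpha}\,1.$$
Note that $|B^*|=2\beta+1$.

**Lemma 4.1** *Let $V$ begin with at least $\beta-1$ zeros. If $A\preceq B$, the greedy embedding of $A^*$ into $B^*V$ ends at position $2\beta+1$. Otherwise it ends at the first 1 of $V$, or fails if $V$ has no 1.*

**Proof:** We have $A\preceq B1^\alpha$. Let $p$ be the position at which the greedy embedding of $A$ ends.

If $A\preceq B$, then $\alpha\le p\le\beta$. The next $\beta$ zeros end in $[\alpha+\beta,2\beta]$, and the first 1 after that is at position $2\beta+1$.

Otherwise $\beta<p\le\beta+\alpha$. The zeros then end at the last letter of $B^*$ or among the first $\alpha-1$ letters of $V$. The next 1 is the first 1 of $V$. □

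Let $\Gamma$ be a formula of size $|\Gamma|$ whose variables are split into two sets. We denote assignments to the first set by $a$ and assignments to the second by $b$.

**Lemma 4.2** *There are strings $A(a)$ and $B(b)$, each computable in time $|\Gamma|^{O(1)}$, such that $A(a)\preceq B(b)$ if and only if $\Gamma(a,b)=1$. Their lengths $\alpha\le\beta$ and their numbers of ones do not depend on $a$ and $b$.*

**Proof:** By Spira's theorem [15], $\Gamma$ can be converted in polynomial time into an equivalent formula of depth $O(\log|\Gamma|)$. By inserting gates with two equal inputs, we make it a complete binary tree in which all gates of a level have the same type. This at most doubles the depth. We now work upwards from the leaves.

For a leaf let $A=(\xi,1-\xi,0)$ and $B=(\eta,1,1-\eta)$, so that $A\preceq B$ if and only if $\xi\le\eta$. If $a$ determines the literal, let $\xi$ be its negated value and $\eta=0$. If $b$ determines it, let $\xi=1$ and let $\eta$ be its value.

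Suppose the inputs of a gate have strings $(A_1,B_1)$ and $(A_2,B_2)$, both of lengths $(\alpha,\beta)$. Put
$$A=A_1^*\,0^\beta A_2,\qquad
B=\begin{cases}B_1^*\,0^\beta\,B_2&\text{for AND,}\\ B_1^*\,0^{\beta-1}1^{\beta+1}B_2&\text{for OR.}\end{cases}$$
We follow the greedy embedding, using Lemma 4.1.

*AND.* If $A_1\preceq B_1$, then $A_1^*0^\beta$ ends at $3\beta+1$, and exactly $B_2$ remains for $A_2$. Otherwise $A_1^*$ fails or ends inside $B_2$. Then fewer than $\beta$ positions remain, and $0^\beta$ does not fit.

*OR.* If $A_1\preceq B_1$, then $A_1^*0^\beta$ ends at $3\beta+1$, and $A_2$ fits into the next $\beta$ letters, which are all 1. Otherwise $A_1^*$ ends at $3\beta+1$ and the zeros end at $4\beta+1$. Then exactly $B_2$ remains for $A_2$.

The new lengths satisfy $|A|=2\alpha+2\beta+1\le|B|\le5\beta+1$. So they grow by a constant factor per level and remain polynomial. The numbers of ones are independent of $a$ and $b$ by induction. □

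Define the *cell block* of $a$ and the *row block* of $b$ by
$$\hat A(a)=A(a)^*\,0^{2\beta+1}1,\qquad \hat B(b)=B(b)^*\,0^{2\beta+1}1.$$

**Lemma 4.3**

(i) *Every cell block embeds into every concatenation of two row blocks. If $\Gamma(a,b)=1$, then $\hat A(a)\preceq\hat B(b)$.*

(ii) *Let $\Gamma$ be unsatisfiable. If an embedding of $t$ consecutive cell blocks into a sequence of row blocks starts in block $s$, then it ends no earlier than at the last letter of block $s+2t-1$.*

**Proof:** Embed $\hat A(a)$ greedily into $\hat B(b)\hat B(b')$. If $\Gamma(a,b)=1$, then $A(a)^*$ ends at the last letter of $B(b)^*$, and the remaining letters fill the rest of $\hat B(b)$.

Otherwise $A(a)^*$ ends at the last letter of $\hat B(b)$, by Lemma 4.1. The $2\beta+1$ zeros then cover exactly $B(b')^*$, and the final 1 goes to the last letter of $\hat B(b')$. This proves (i).

For (ii), compare with the greedy embedding that starts at the beginning of block $s$. It uses exactly two row blocks for each cell block. □

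**Theorem 4.4** *Let $\Gamma$ be a formula with $\nu_1+\nu_2$ variables, and let $P=2^{\nu_1}$ and $Q=2^{\nu_2}$. In time $(P+Q)|\Gamma|^{O(1)}$ one can construct a number $\theta$ and a feasible instance of the* BSRP *with integer data such that:*

- *the minimum netlength is at most $\theta$ if and only if $\Gamma$ is satisfiable;*
- *$P\le n\le P|\Gamma|^{O(1)}$ and $Q\le k\le Q|\Gamma|^{O(1)}$, and the row has length $W=O(n+k)$;*
- *all cells have width 2 or 3, all macros have width 1, and there is just one net, which has two pins;*
- *all segments have length 2 or 3, except for the first and the last if $P>Q$.*

**Proof:** The net joins the left edge of $C_1$ to the right edge of $C_n$. Consecutive segments are separated by macros of width 1. There are $P$ cell blocks and $Q$ row blocks, one for each assignment.

*Construction I, for $P\le Q$.* The cells are given by the concatenation of all cell blocks. The segments are given by the concatenation of all row blocks, with $2P$ further copies of some row block at each end. The instance is feasible by Lemma 4.3(i). All row blocks have equally many ones, so block $s$ occupies $[(s-1)\ell,\ s\ell-1]$ for a fixed number $\ell$. Let $\theta=(2P-1)\ell$.

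If $\Gamma(a,b)=1$, put $\hat A(a)$ into the original copy of $\hat B(b)$. Working outwards, give two row blocks to every other cell block. All cells then lie in $2P-1$ consecutive row blocks, and the netlength is less than $\theta$.

Now let $\Gamma$ be unsatisfiable, and let $C_1$ lie in block $s$. Then $x_1<s\ell-1$. The cell $C_n$ has width 3 and fills its segment, so Lemma 4.3(ii) gives $x_n+w_n\ge(s+2P-1)\ell-1$. The netlength exceeds $\theta$.

*Construction II, for $P\ge Q$.* The *core* of the row consists of all row blocks, each repeated four times in succession. The cells consist of all cell blocks, each repeated four times in succession, with $2Q$ further copies of some cell block at each end. So there are $Y=4P+4Q$ cell blocks. All have the same number of cells and the same total width $\omega$. Let $H=2Q+2$. We make two observations.

(A) If $\Gamma(a,b)=1$, then some $H$ consecutive cell blocks fit into the core. Put the four copies of $\hat A(a)$ into the four copies of $\hat B(b)$. The other $4Q-4$ row blocks form $2Q-2$ adjacent pairs, and these receive the neighbouring cell blocks.

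(B) If $\Gamma$ is unsatisfiable, then the cells in the core are fewer, and have smaller total width, than those of $H$ cell blocks. They are consecutive, and by Lemma 4.3(ii) they include at most $2Q$ complete blocks. Besides these there are at most two incomplete blocks.

Add an outer segment of length $\Lambda=(Y-H)\omega$ on each side of the core. Since $Y\ge2H$, each can hold half of the cell blocks, so the instance is feasible. Let $d_0$ be the distance between the outer segments, and let $\theta=d_0+\Lambda$.

In case (A), the remaining cells have total width $\Lambda$. Packing them against the inner ends of the outer segments gives netlength at most $\theta$. In case (B), the cells outside the core have total width greater than $\Lambda$. They must use both outer segments, so the netlength exceeds $\theta$. □

**Corollary 4.5**

(a) *Assume Formula-SETH and let $\varepsilon>0$. No algorithm solves the instances of Theorem 4.4 in time $O(n+k+(nk)^{1-\varepsilon})$. This remains true if $\log k/\log n$ is confined to a fixed neighbourhood of any rational $\gamma>0$.*

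(b) *If these instances can be solved in time $O((n+k)^2/\log^c(n+k))$ for every $c$, then $\mathsf{NTIME}[2^{O(\nu)}]$ is not contained in non-uniform $\mathsf{NC}^1$.*

**Proof:** Let $\Gamma$ have $\nu$ variables and polynomial size. Choose $\nu_1=\lfloor\nu/(1+\gamma)\rfloor$ and $\nu_2=\nu-\nu_1$. Then $\log k/\log n\to\gamma$ and $nk\le2^\nu\nu^{O(1)}$.

An algorithm as in (a) would decide satisfiability in time $2^{(1-\delta)\nu}\nu^{O(1)}$, where $\delta=\min\{\varepsilon,\frac1{1+\gamma},\frac\gamma{1+\gamma}\}$. As $\delta$ does not depend on the degree of the size bound, this contradicts Formula-SETH.

For (b) take $\gamma=1$. Satisfiability of formulas of any fixed polynomial size is then decidable in time $O(2^\nu/\nu^c)$ for every $c$. By a theorem of Williams [16], such algorithms imply the stated circuit lower bound; compare Corollary 2 of [2]. □

Since $W=O(n+k)$, the choice $\gamma=1$ also excludes time $O((nW)^{1-\varepsilon})$ under Formula-SETH. So dynamic programming over the sites has the optimal exponent too.

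## 5. Improved algorithm for periodic rows

Construction I uses only two segment lengths. We now show that this number cannot be reduced to one. Call the row *periodic* if $S_j=[jT,\ jT+T_0]$ for $j=0,\dots,k$, where $0<T_0<T$. Such a row is specified by $T$, $T_0$ and $k$.

**Theorem 5.1** *Suppose that the row is periodic and that all data, including $k$, are integers of absolute value at most $U$. Let $L=\log(NU)$. Then the* BSRP *can be solved in time*
$$N\cdot2^{O(\sqrt{\log N\log L})}\cdot L^{O(1)}.$$
*For $U=N^{O(1)}$ this is $N\cdot2^{O(\sqrt{\log N\log\log N})}$.*

A bound of this form was obtained by Schieber [14] for shortest paths with a prescribed number of edges under Monge weights. There all steps use the same weights, whereas our $c(s,t,S_j)$ depend on $j$. Our plan is to split the cells into groups that may not share a segment, solve this restricted problem recursively, and then correct the result locally.

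We may assume $w_i\le T_0$ for all $i$. Define $S_j$ for all $j\in\mathbb Z$. For a range $I$ of consecutive cells, call $x\in\mathbb R^I$ *legal* if it is a feasible placement of $I$ in this infinite row. Legal vectors are closed under $\vee$, $\wedge$ and the addition of $\pm T$.

The *window* $(u,v)$ consists of $S_u,\dots,S_{v-1}$. Let $\Phi_I(u,v)$ be the minimum cost of a legal vector in this window. It is finite if and only if $v-u\ge\kappa_I$, where $\kappa_I$ is the number of segments used when $I$ is packed greedily from the left. Its finite values are integers by (2).

**Lemma 5.2** *If $\Phi=\Phi_I$ is finite at $z,z'\in\mathbb Z^2$ and $\lambda\ge0$ is an integer, then*
$$\Phi\big(z\vee(z'-\lambda)\big)+\Phi\big((z+\lambda)\wedge z'\big)\le\Phi(z)+\Phi(z').\tag{4}$$

**Proof:** Let $x$ and $y$ attain $\Phi(z)$ and $\Phi(z')$. The vectors $x\vee(y-\lambda T)$ and $(x+\lambda T)\wedge y$ are legal and lie in the two windows on the left of (4). Apply (1) with $\delta_i=\max\{0,y_i-x_i-\lambda T\}$. □

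In Murota's terminology [11], (4) says that $\Phi_I$ is $L^\natural$-convex.

Split $I$ into nonempty consecutive groups $I_1,\dots,I_g$. A legal vector is *separated* if no segment contains cells of two groups. If $\Phi_I(u,v)<\infty$, then the window $(u,v+g)$ contains a separated vector: take a legal vector in $(u,v)$ and shift group $r$ by $rT$.

**Lemma 5.3** *Let $\Phi_I(u,v)<\infty$, and let $x$ be a cheapest separated vector in the window $(u,v+g)$. Then some $y$ attaining $\Phi_I(u,v)$ satisfies $|x_i-y_i|\le3gT$ for all $i\in I$.*

**Proof:** Among the optimal vectors, which form a compact set, choose $y$ with $\|x-y\|_1$ minimum. Suppose that $y_t-x_t>3gT$ for some $t$. For $\lambda\in\{g,\dots,3g\}$ let
$$\delta_i=\min\{T,\ \max\{0,\ y_i-x_i-\lambda T\}\}.$$
Then $\delta\ne0$, and the vectors
$$x'=x+\delta=x\vee\big((y-\lambda T)\wedge(x+T)\big),$$
$$y'=y-\delta=y\wedge\big((x+\lambda T)\vee(y-T)\big)$$
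are legal. We have $x\le x'\le x\vee(y-\lambda T)$ and $y\wedge(x+\lambda T)\le y'\le y$. Corresponding ends of the two windows differ by at most $g\le\lambda$ segments. Hence $x'$ stays in the window of $x$, and $y'$ stays in the window of $y$.

Let $i$ and $i+1$ belong to different groups. We claim that $x'$ puts them in different segments unless $\lambda T<y_i-x_i<(\lambda+2)T$.

- If $y_i-x_i\le\lambda T$, then $x_i'=x_i$ and $x'_{i+1}\ge x_{i+1}$.
- If $y_i-x_i\ge(\lambda+2)T$ and $\delta_{i+1}=T$, then both cells move by one period.
- If $y_i-x_i\ge(\lambda+2)T$ and $\delta_{i+1}<T$, then $x'_{i+1}\ge y_{i+1}-\lambda T>x_i+2T=x_i'+T$.

This proves the claim. So each of the $g-1$ group boundaries excludes at most two of the $2g+1$ values of $\lambda$, and we can choose $\lambda$ such that $x'$ is separated. Then $f(x')\ge f(x)$, and (1) gives $f(y')\le f(y)$. Thus $y'$ is optimal and closer to $x$ than $y$, a contradiction.

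About the windows we used only that their corresponding ends differ by at most $g$. Hence the case $x_t-y_t>3gT$ follows by reflecting the row. □

Finding $x$ amounts to minimizing $\sum_r\Phi_{I_r}(z_{r-1},z_r)$ over integers $z_r$ with $z_0=u$ and $z_g=v+g$. Substitute $h_r=z_r-u-\kappa_{I_1}-\dots-\kappa_{I_r}$. The problem becomes
$$\min\Big\{\sum_{r=1}^g\varphi_r(h_{r-1},h_r):\ 0=h_0\le h_1\le\dots\le h_g=K,\ h_r\in\mathbb Z\Big\}\tag{5}$$
for an integer $K\ge0$. Each $\varphi_r$ is a translate of $\Phi_{I_r}$. It satisfies (4), and $\varphi_r(h,h')$ is finite exactly for $h\le h'$. Every evaluation of a $\varphi_r$ will be a recursive call, so we need to solve (5) with very few of them.

**Lemma 5.4** *Suppose that $|\varphi_r(h,h')|\le V$ for all $r$ and $0\le h\le h'\le K$. Then (5) can be solved with $O(\log^4(g+K+V+1))$ evaluations of each $\varphi_r$, and further time proportional to the number of evaluations.*

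**Proof:** For $0\le h\le K$, let $F_r(h)$ be the minimum of the first $r$ terms subject to $h_r=h$. Take optimal sequences for $h-1$ and $h+1$ and apply (4) with $\lambda=1$ to each term. This yields two sequences from $0$ to $h$, so $F_r$ is convex. Write $\Delta F_r(h)=F_r(h+1)-F_r(h)$ for $h<K$.

We show how to answer the question "is $\Delta F_r(h)\ge\pi$?" for an integer $\pi$. For $r=1$ two evaluations suffice. For $r>1$ and $0\le e\le h+1$, put
$$\psi(e)=\min\{\varphi_r(e,h),\ \varphi_r(e,h+1)-\pi\}.$$
This function is convex. Indeed, for $j,j'\in\{h,h+1\}$, inequality (4) with $\lambda=1$ turns the points $(e-1,j)$ and $(e+1,j')$ into $(e,j)$ and $(e,j')$.

By (4) with $\lambda=0$, the difference $\varphi_r(e,h+1)-\varphi_r(e,h)$ is nonincreasing in $e$. So the values $e$ with $\psi(e)=\varphi_r(e,h)$ form an initial interval $\{0,\dots,e_0\}$ with $e_0\le h$, which may be empty. We find it by binary search. Now
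$$\min_e\big(F_{r-1}(e)+\psi(e)\big)=\min\{F_r(h),\ F_r(h+1)-\pi\}.$$
Hence the answer is yes if and only if the convex function $F_{r-1}+\psi$ has a minimizer in the initial interval. If the interval is empty, the answer is no. Otherwise the answer is yes if and only if
$$\Delta F_{r-1}(e_0)\ge\psi(e_0)-\psi(e_0+1).$$
This is a single question of the same kind for $r-1$. So a question costs $O(\log(K+2))$ evaluations of each function.

Bisection over the integers $\pi\in[-2gV,2gV]$ now determines $\Delta F_r(h)$ exactly. The same applies to $\bar F_r(h)$, the minimum of the last $g-r$ terms subject to $h_r=h$. This is because (4) is preserved when we reverse the sequence and replace each $h$ by $K-h$.

For $r=\lfloor g/2\rfloor$, a binary search over $h$ minimizes the convex function $F_r+\bar F_r$. We fix $h_r$ to this minimizer and treat the two halves recursively. Each function occurs on $O(\log g)$ levels, and each level involves three nested binary searches. □

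The following procedure returns a vector attaining $\Phi_I(u,v)$, provided this value is finite. It has an integer parameter $R\ge2$.

**SOLVE**$(I,u,v)$

① **If** $I=\{i\}$, **then** minimize $f_i$ between the leftmost and the rightmost legal position in the window. Return the cheaper of the nearest legal positions on either side of the minimizer.

② Split $I$ into $g=\min\{R,|I|\}$ groups of at most $\lceil|I|/R\rceil$ cells each.

③ Find a cheapest separated vector $x$ in the window $(u,v+g)$ by Lemma 5.4. Use SOLVE to evaluate the $\Phi_{I_r}$ and to place the groups.

④ Let $S_{j_i}$ be the segment containing $x_i$. Run the SEGMENT ALGORITHM on $I$ with $\lambda_i=\max\{u,j_i-3g\}$ and $\rho_i=\min\{v-1,j_i+3g\}$, and return its output.

**Proof of Theorem 5.1:** We check feasibility greedily and call SOLVE$(\{1,\dots,n\},0,k+1)$. Step ① is correct by convexity, and ④ is correct by Lemma 5.3 and Theorem 3.2.

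The recursion has depth $d=\lceil\log n/\log R\rceil$. Windows grow by at most $n$ segments per level, so all numbers are bounded by $(NU)^{O(1)}$. By Lemma 5.4, a call makes at most $CL^4$ recursive calls for each of its groups, where $C$ is a constant. A range at depth $e$ is therefore solved at most $(CL^4)^e$ times.

Let $N_I$ count the cells and breakpoints of $I$. Apart from its recursive calls, SOLVE takes time $O(RN_IL^4)$ by Theorem 3.2. The ranges of one depth are disjoint, so the total time is $O(RN(CL^4)^{d+1})$. Choosing $\log R=\lceil\sqrt{\log N\log L}\,\rceil$ gives the bound. □

## 6. Displacement and net weights

We finish with two variants of the lower bound. The first concerns legalization, where the objective is the total distance of the cells from target positions. The second shows that Theorem 5.1 needs equal macro widths as well as equal segment lengths.

**Theorem 6.1** *Assume Formula-SETH and let $\varepsilon>0$. Neither of the following cases of the* BSRP *can be solved in time $O(n+m+k+(nk)^{1-\varepsilon})$, even for polynomially bounded integer data.*

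(a) *All cells have width 2 or 3, and the objective is $\sum_i|x_i-z|$ for one common target $z$.*

(b) *All cells and all segments have length 1, all macros have width 1 or 3, and the nets are two-pin nets with two different weights.*

**Proof:** We modify the constructions of Theorem 4.4 for $P=Q$, adding a variable to $\Gamma$ if necessary. The numbers $n$ and $k$ change only by constant factors, and $m=O(n)$. So the proof of Corollary 4.5(a) applies. Let $W$ be the row length before the modification.

(a) In Construction II, widen each of the two macros next to the outer segments by $M=nW+1$. Let $z$ be the left end of the core. Replace the net by $n$ two-pin nets joining the cells to a fixed pin at $z$. A cell in the core now costs at most $W$, and a cell outside it costs between $M$ and $M+W$.

Let $h$ be the number of cells in $Y-H$ cell blocks. If $\Gamma$ is satisfiable, (A) gives a placement of cost at most $hM+nW<(h+1)M$. Otherwise, by (B), every placement has at least $h+1$ cells outside the core and costs at least $(h+1)M$.

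(b) In Construction I, turn every unblocked interval $[t,t+1]$ with $t\in\mathbb Z$ into a segment $[2t,2t+1]$. The macros now have widths 1 and 3. Split each cell into unit cells. Join the left edges of consecutive pieces of the same cell by a net of weight $W$, and let $h$ be the number of these heavy nets. A net of weight 1 joins the left edges of the first and the last unit cell.

Every heavy net has length 2 or at least 4. The placements in which all of them have length 2 correspond to the integral placements of the original instance. Under this correspondence, netlength $D$ becomes $2hW+2(D-1)$. Every other placement costs at least $2hW+2W$. We have $\theta\le W$, and the placement constructed for a satisfiable $\Gamma$ can be taken integral. Hence the new optimum is at most $2hW+2(\theta-1)$ if and only if $\Gamma$ is satisfiable. □
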